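# The Worst-Case Split Rank of Circular-Arc Knits Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a circular interval graph, one round of mixed-integer rounding (split) cuts turns the clique relaxation into the stable set polytope. Letchford and Ventura conjectured that their *strengthened clique-family* inequalities, which are cuts of this kind, do the same for *knits*. We ask how many rounds are needed for the knits that arise from two non-nested families of short arcs of one circle. For $n$ vertices, the worst-case answer is $\Theta(\log n)$, and the upper bound holds for all circular-arc graphs. Thus the conjecture is false, and no fixed number of rounds can repair it.

**Keywords:** stable set polytope; circular-arc graphs; split rank

## 1 Introduction

A *stable set* of a graph $G=(V,E)$ is a set of pairwise non-adjacent vertices, and $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors of these sets. A standard outer approximation is the *clique relaxation* $\mathrm{QSTAB}(G)$, defined by $x\ge 0$ and by $\sum_{v\in C}x_v\le 1$ for every clique $C$.

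Letchford and Ventura [9] applied mixed-integer rounding (MIR) to sums of clique inequalities, and obtained the *strengthened clique-family* (SCF) inequalities. These dominate inequalities of Oriolo [11] that are known to suffice for circular interval graphs [8]. They also introduced *knits*, which consist of two circular interval graphs joined along intervals. They conjectured that adding the SCF inequalities to $\mathrm{QSTAB}(G)$ gives $\mathrm{STAB}(G)$ for every knit $G$.

The conjecture predicts that one round of rather special MIR cuts is enough. We ask how many rounds are really needed, when each round may use *every* split cut of the current relaxation. We answer this for *circular-arc knits*, a subclass of knits that contains the knit given as an example in [9].

For any circular-arc graph on $n$ vertices, a binary search reaches $\mathrm{STAB}(G)$ in $\lceil\log_2(n+1)\rceil$ rounds. Our main result is that this is optimal up to a constant factor, even for circular-arc knits. To our knowledge, no circular-arc graph had previously been shown to need more than one round.

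Section 2 recalls earlier work. Section 3 proves the two bounds and gives a counterexample to the conjecture on 42 vertices. Section 4 raises some further questions.

We write $x(U)$ for $\sum_{v\in U}x_v$, and we identify paths and cycles with their edge incidence vectors. Unit vectors are denoted by $e_s$ and the all-ones vector by $\mathbf 1$.

## 2 Literature Review

We recall only what is needed below.

### 2.1 Clique-family inequalities

Take $p$ maximal cliques, with repetitions allowed, and let $\mu_v$ be the number of them that contain $v$. Let $q$ be an integer with $2\le q<p/2$ that does not divide $p$, and let $\phi$ be the fractional part of $p/q$. After scaling, the SCF inequality of [9] reads

$$\sum_{v\in V}f(\mu_v/q)\,x_v\le\lfloor p/q\rfloor,\qquad f(\alpha)=\lfloor\alpha\rfloor+\frac{\max\{0,\ \alpha-\lfloor\alpha\rfloor-\phi\}}{1-\phi}. \tag{1}$$

It strengthens the inequalities of Oriolo [11] and of Pêcher and Wagler [12], which generalise Trotter's antiweb inequalities [14]. One round of Chvátal-Gomory cuts does not always yield Oriolo's inequalities [11]. Upper bounds on the number of such rounds appear in [13].

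### 2.2 Complete descriptions and knits

If $G$ is perfect, and in particular if it is an interval graph, then $\mathrm{QSTAB}(G)=\mathrm{STAB}(G)$ [2].

A *circular-arc graph* is the intersection graph of finitely many arcs of a circle. A *circular interval graph* is a graph whose vertices can be placed on a circle so that each maximal clique consists of the vertices in some interval. Eisenbrand *et al.* [8] proved that clique, non-negativity and clique-family inequalities describe $\mathrm{STAB}(G)$ for circular interval graphs, and more generally for quasi-line graphs.

A graph is a *knit* [9] if its vertex set can be partitioned into $V_1$ and $V_2$ so that:

- each $V_i$ induces a circular interval graph, on a circle of its own;
- the neighbours of any vertex on the other circle are the vertices in some interval of that circle.

### 2.3 Split cuts and split rank

A *strip* is a set $\Sigma=\{x:\pi_0<\pi^Tx<\pi_0+1\}$ with $\pi$ and $\pi_0$ integral. For a rational polytope $P$, let $P^0=P$ and

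$$P^{k+1}=\bigcap_{\Sigma}\mathrm{conv}\big(P^k\setminus\Sigma\big).$$

The set $P^k$ is the $k$th *split closure* of $P$ [3]. It contains every integer point of $P$, and the least $k$ for which it is their convex hull is the *split rank* of $P$. Split cuts and general MIR cuts give the same closure [10]. In particular, (1) is valid for $\mathrm{QSTAB}(G)^1$. We write $\rho(G)$ for the split rank of $\mathrm{QSTAB}(G)$.

By Balas's sequential convexification [1], a polytope in $[0,1]^n$ has split rank at most $n$. Linear lower bounds are known for the cropped cube [4] and for Tseitin polytopes [5].

Our lower bound uses two ideas from the mixed-integer setting. Cook *et al.* [3] follow a point that lies above a set of integer points and loses some height in each round. Dey [6] obtains logarithmic bounds for intersection cuts from the fact that at least half of any set of integer points lies on one side of a strip. Both arguments rely on continuous variables. We have none, so the height itself could be rounded away, and much of our construction serves to prevent this.

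## 3 The Split Rank of Circular-Arc Knits

The results are stated in Subsection 3.1. Subsections 3.2 to 3.5 prove the lower bound, and Subsection 3.6 gives a small example.

### 3.1 Main results

Call an open arc *short* if it covers less than a third of the circle. Call a family of open arcs *non-nested* if no member contains the closure of another. A *circular-arc knit* is the intersection graph of a finite family of short arcs that can be partitioned into two non-nested families $V_1$ and $V_2$. For instance, Example 2 of [9] consists of all arcs of lengths 5 and 9 with integer ends, on a circle of length 32.

**Lemma 1** *A circular-arc knit is a knit, and the arcs in any of its cliques have a common point.*

PROOF. Pairwise intersecting short arcs cannot cover the circle. They may therefore be treated as intervals of a line, and so they have a common point.

Represent each vertex by the midpoint of its arc, and unroll the circle periodically onto a line. Since $V_i$ is non-nested, both ends of its arcs increase weakly with their midpoints. Hence the members of $V_i$ that meet a given arc, or contain a given point, are those whose midpoints lie in some interval. Both conditions for a knit follow. □

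The upper bound is a direct application of Balas's argument [1].

**Theorem 1** *Let $G$ be a circular-arc graph, and suppose that some point of the circle lies in exactly $\kappa$ arcs. Then $\rho(G)\le\lceil\log_2(\kappa+1)\rceil$.*

PROOF. These arcs form a clique $K$, whose members we number $1,\dots,\kappa$. Let $h=\lceil\log_2(\kappa+1)\rceil$. For $1\le j\le h$, let $K_j\subseteq K$ contain the numbers whose $j$th binary digit is 1. Let $F_j$ be the set of points of $\mathrm{QSTAB}(G)$ with $x(K_1),\dots,x(K_j)\in\{0,1\}$.

Since $0\le x(K_{j+1})\le1$ on $\mathrm{QSTAB}(G)$, any point of $\mathrm{conv}(F_j)$ with $x(K_{j+1})\in\{0,1\}$ lies in $\mathrm{conv}(F_{j+1})$. By induction, $\mathrm{QSTAB}(G)^h\subseteq\mathrm{conv}(F_h)$.

Take $x\in F_h$ and put $x_0=1-x(K)$. Then $(x_0,\dots,x_\kappa)$ is a probability distribution under which every binary digit is constant. So $x$ is integral on $K$. Delete $K$, together with the neighbours of the vertex of $K$ that has value 1, if there is one. The vector $x$ vanishes on those neighbours, and what remains is an interval graph. Thus $x\in\mathrm{STAB}(G)$. □

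Our main result is a matching lower bound.

**Theorem 2** *For every sufficiently large integer $t$, there is a circular-arc knit $G$ with $2^{O(t)}$ vertices and $\rho(G)>t$. Moreover, $V_2$ can be taken to induce a disjoint union of cliques.*

In Theorem 1, $\kappa$ is at most the clique number, which is at most the number of vertices. The two theorems therefore give the following.

**Corollary 1** *The maximum of $\rho(G)$ over circular-arc knits with at most $n$ vertices is $\Theta(\log n)$. Over those with clique number at most $\omega$, it is $\Theta(\log\omega)$. Both statements also hold for the class of all circular-arc graphs.*

### 3.2 From networks to knits

By a *network* we mean a loopless digraph $H$ whose nodes are linearly ordered. An edge that goes backwards in the order is a *return edge*. A *tour* is a directed cycle with exactly one return edge. Let $P(H)$ be the polytope of non-negative circulations whose total flow on the return edges is 1.

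The next lemma subdivides the edges so that they fall into two non-nested families. It is similar in spirit to the two-queue subdivisions of Dujmović and Wood [7].

**Lemma 2** *Let $H$ be a network with $\nu\ge7$ nodes and $\eta$ edges. Suppose that $P(H)^k$ contains a point outside the convex hull of the tours. Then there is a circular-arc knit $G$ with at most $\eta(\nu+1)$ vertices and $\rho(G)>k$, in which $V_2$ induces a disjoint union of cliques.*

PROOF. Space the nodes equally around a circle, in clockwise order, and call the arcs between consecutive nodes *gaps*. Draw each edge clockwise from its tail to its head. The return edges are exactly those that cross the gap from the last node to the first. By flow conservation, every $x\in P(H)$ sends one unit across each gap.

In each gap, mark a separate point for every edge that crosses it. Order these marks clockwise so that edges whose tails lie further back come first, breaking ties by a fixed numbering of the edges. Cut each edge at its own marks. The resulting open *pieces* are the vertices of $G$. Each covers less than $2/\nu$ of the circle, and so is short.

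Let $V_2$ consist of the last piece of each edge. Such a piece lies in one gap and ends where that gap ends. So $V_2$ is non-nested and induces a disjoint union of cliques.

Let $V_1$ contain the other pieces, and list them in the clockwise order of the marks at which they end. Among those ending in a given gap, we first meet pieces that begin at marks of the previous gap, in the order of those marks. We then meet pieces that begin at the node between the two gaps. So the starting points also move weakly clockwise, and $V_1$ is non-nested.

Let $\iota$ be the injective linear map that copies the value of each edge to all of its pieces. By Lemma 1, the pieces in a clique share a point, which we may choose to be neither a node nor a mark. For $x\in P(H)$, the pieces through any such point have total value 1 in $\iota(x)$. Hence $\iota(P(H))\subseteq\mathrm{QSTAB}(G)$. Since $\iota$ has an integral matrix, the preimage of a strip is a (possibly empty) strip. By induction, $\iota(P(H)^k)\subseteq\mathrm{QSTAB}(G)^k$.

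Finally, suppose that $x\in P(H)$ and that $\iota(x)$ is a convex combination of stable sets. Each of these sets must cover every point other than the nodes and marks. Its pieces therefore run end to end once around the circle. At a mark, only one piece ends and only one begins, and both come from the same edge. So each of the sets is the image of a tour, and $x$ is a convex combination of tours. The point in the hypothesis is therefore mapped into $\mathrm{QSTAB}(G)^k\setminus\mathrm{STAB}(G)$. □

### 3.3 The network

We now build a network with edge weights $c$ such that no tour has positive weight. It will have many tours of weight zero, organised along lines in a four-dimensional grid. Where two lines meet, flow can be exchanged between them to give a fractional point of positive weight. We will show that a strip can force us to discard half of the lines and to shorten the others, but no more.

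Fix a large integer $t$ and put

$$m=7^t,\qquad M=9m^2,\qquad T=32M,\qquad L_k=2T\cdot3^k\ \ (0\le k\le t),\qquad L=L_t.$$

The elements of $S=\{0,\dots,m-1\}^3$ are called *types*. Define a linear map $\psi:\mathbb R\times\mathbb R^3\to\mathbb R^S$ by $\psi_r(a,b)=a|r|^2-2m\,r^Tb$, where $|\cdot|$ is the Euclidean norm. Then

$$\|\psi(a,b)\|_\infty\le M\quad\text{whenever } |a|\le1 \text{ and } \|b\|_\infty\le1, \tag{2}$$

$$\psi_r(1,s/m)=|r-s|^2-|s|^2\quad\text{for all } r,s\in S. \tag{3}$$

A *line* of type $s$ is a pair $\ell=(s,o)$ with $o\in\{0,\dots,L-1\}^3$. For $a=0,\dots,L$, its *site* at time $a$ is the point $(a,\,o+\lfloor as/m\rfloor)\in\mathbb Z^4$, with rounding done componentwise. Its *steps* are the pairs of consecutive sites. Sites and steps are both called *places*. We write $\tau(g)$ for the time of a place $g$, where a step has the time of its first site.

Distinct lines through the same site have distinct types. There are $m^3L^3$ lines. Since the spatial increment of a step lies in $\{0,1\}^3$, there are at most $8L(2L)^3=64L^4$ distinct steps.

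Let $X$ consist of the integers in $[-2M,2M]$ and the numbers $2^{-1},\dots,2^{-m}$. The network $H$ has three kinds of nodes, and each node $u$ carries a *label* $\lambda(u)\in\mathbb R^S$.

- *Home nodes.* For each line $\ell=(s,o)$ and each integer $a\in[-T,L+T]$, there is a node $\ell_a$ with label $\psi(a,\,o+as/m)$.
- *Junctions.* For each site $v$ and each $\xi\in X^S$ with at most two non-zero entries, there is a node $v[\xi]$ with label $\psi(v)+\xi$. We put $\tau(v[\xi])=\tau(v)$. The junctions of a step are those of its two sites.
- *Links.* Let $g$ be a place, let $\{s,r\}$ be a pair of distinct types, and let $u,u'$ be junctions of $g$, possibly equal, at which $\lambda_s-\lambda_r$ has the same value. There is a node $w(g,u,u',\{s,r\})$ with label $\lambda(u)+12M(\mathbf 1-e_s-e_r)$.

The edges are as follows. An edge that is named several times is included only once.

- Each line $\ell$ has the edges $\ell_a\to\ell_{a+1}$ and the edge $\ell_{L+T}\to\ell_{-T}$. Together they form its *home tour*.
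- For each link $w=w(g,u,u',\{s,r\})$, each line $\ell$ of type $s$ or $r$ that contains $g$, and each $j\in\{u,u'\}$, we include the path
$$\ell_{\tau(j)-T}\to j\to w\to\ell_{\tau(g)+T}.$$
This path is a *detour* of $\ell$ at $g$.

Give $\ell_a$ the position $a$, a junction $j$ the position $\tau(j)$, and a link of the place $g$ the position $\tau(g)+2$. Order the nodes by position, breaking ties arbitrarily. The return edges are then exactly the edges $\ell_{L+T}\to\ell_{-T}$.

If $u\to u'$ is the return edge of a line of type $s$, its weight is $\lambda_s(u')-\lambda_s(u)$. Every other edge $u\to u'$ has weight

$$c_{uu'}=\min_{r\in S}\big(\lambda_r(u')-\lambda_r(u)\big).$$

An edge $u\to u'$ is *$s$-tight* if its weight equals $\lambda_s(u')-\lambda_s(u)$.

**Lemma 3** *Every tour has weight at most 0. For a line of type $s$, all edges of its home tour and of its detours are $s$-tight.*

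PROOF. Suppose that the return edge of a tour belongs to a line of type $s$. The weight of each edge of the tour is at most the increase in $\lambda_s$ along it, and these increases sum to zero.

Now let $\ell$ have type $s$. By (3), coordinate $s$ of $\psi(1,s/m)$ is smaller than every other coordinate by at least 1. So the edges of the home tour are $s$-tight.

Consider a detour of $\ell$ through $j$ and $w=w(g,u,u',\{s,r\})$. Let $v$ be $g$ or its first site. By (2), all junctions of $g$ have labels within $3M$ of $\psi(v)$ in the maximum norm. In the vector

$$\lambda(w)-\lambda(j)=\lambda(u)-\lambda(j)+12M(\mathbf 1-e_s-e_r),$$

coordinates $s$ and $r$ are therefore equal and at most $6M$, while all others are at least $6M$. So $j\to w$ is $s$-tight.

By (2) again, the label of $\ell_a$ is within $M$ of the image under $\psi$ of the site of $\ell$ at time $a$. Hence $\lambda(j)$ is within $3M$ of $\lambda(\ell_{\tau(j)})$, and $\lambda(w)$ is within $16M$ of $\lambda(\ell_{\tau(g)})$. Along the first and the last edge of the detour, the label thus increases by $T\psi(1,s/m)$ plus a vector of norm at most $16M=T/2$. The minimum is again attained in coordinate $s$. □

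### 3.4 Families of segments

A *segment* is the part of a line between two integer times $a_1<a_2$ in $[0,L]$, and its *length* is $a_2-a_1$. For a segment $\sigma$, let $Z(\sigma)$ be the set of tours obtained from the home tour of its line by taking at most two detours at places of $\sigma$. If two are taken, the first must rejoin the home tour no later than the second leaves it. For a set $\mathcal F$ of segments, let $Z(\mathcal F)=\bigcup_{\sigma\in\mathcal F}Z(\sigma)$. By Lemma 3, all of these tours have weight zero.

For $0\le k\le t$, a *$k$-family* is a set $\mathcal F$ of segments of length $L_k$, lying on distinct lines, such that

$$|\mathcal F|>2^{k+1}\cdot(\text{number of distinct steps used by }\mathcal F). \tag{4}$$

It is *minimal* if no proper subset is a $k$-family.

**Lemma 4** *In a minimal $k$-family, every step that is used lies on at least three segments. The sites and steps that are used form a connected graph.*

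PROOF. If a step lay on only one or two segments, deleting them would preserve (4). If the graph were disconnected, its components would partition both the segments and the steps, and one component would satisfy (4). □

The next lemma limits the damage that one strip can do.

**Lemma 5** *Let $\mathcal F$ be a $(k+1)$-family, and suppose that $\pi^Tz$ takes at most two values on $Z(\mathcal F)$. Then there is a minimal $k$-family $\mathcal F'$, made of subsegments of members of $\mathcal F$, such that $\pi^Tz$ is constant on $Z(\mathcal F')$.*

PROOF. Divide a segment of $\mathcal F$ into three parts of length $L_k$. Since $L_k\ge2T$, any detour at the first part can be combined with any detour at the last part. Their effects on $\pi^Tz$ add up. If both effects $\gamma,\gamma'$ were non-zero, then $0,\gamma,\gamma',\gamma+\gamma'$ would include three distinct numbers, which is impossible. So for one of the two outer parts, say $\sigma'$, no detour has any effect, and $\pi^Tz$ is constant on $Z(\sigma')$.

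Choose such a part in every segment. At least half of the chosen parts give the same constant, and they use no more steps than $\mathcal F$ does. They form a $k$-family, which contains a minimal one. □

We now describe the exchanges of flow. For a junction $u$ at a site of a line $\ell$, let $Q_\ell(u)$ be the path that follows the home tour from $\ell_{-T}$ to $\ell_{\tau(u)-T}$ and then goes to $u$. The last edge exists because we allowed $u=u'$ in a link. Put $D_{\ell\ell'}(u)=Q_\ell(u)-Q_{\ell'}(u)$.

Let $v$ be a common site of distinct lines $\ell$ and $\ell'$, where $\ell$ has type $s$. For $\alpha\in X$, define the integral vector

$$d^v_{\ell\ell'}(\alpha)=D_{\ell\ell'}(v[\alpha e_s])-D_{\ell\ell'}(v[0]).$$

We call $d^v_{\ell\ell'}(1)$ a *twist* of $\mathcal F$ if $\mathcal F$ has segments on $\ell$ and $\ell'$ that both contain $v$. With $a=\tau(v)-T$, its non-zero entries are:

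- $+1$ on the edges $\ell_a\to v[e_s]$ and $\ell'_a\to v[0]$;
- $-1$ on the edges $\ell_a\to v[0]$ and $\ell'_a\to v[e_s]$.

So a twist conserves flow and vanishes on the return edges. Each of its four edges lies on a tour of $Z(\mathcal F)$. The labels of $v[e_s]$ and $v[0]$ differ by $e_s$, and $\ell'$ does not have type $s$. Lemma 3 therefore gives

$$c^Td=1\quad\text{for every twist } d. \tag{5}$$

Let $N$ be the least power of two that is at least 20 times the number of sites, and at least the total number of tours in all the sets $Z(\sigma)$.

Part (a) of the next lemma will let us transfer a twist from one site to another. Part (b) takes the place of a continuous variable. The main identity in the proof, (8), is a discrete form of Pexider's functional equation.

**Lemma 6** *Let $\mathcal F$ be a minimal $k$-family.*

*(a) Any two twists of $\mathcal F$ differ by a sum of at most $N$ vectors $z-z'$ with $z,z'\in Z(\mathcal F)$.*

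*(b) If $\pi$ is integral and $\pi^Tz$ is constant on $Z(\mathcal F)$, then $2^m$ divides $\pi^Td$ for every twist $d$ of $\mathcal F$.*

PROOF. Suppose that two segments of $\mathcal F$, on lines $\ell,\ell'$ of types $s,r$, contain a place $g$. Let $u,u'$ be junctions of $g$ with the same value of $\lambda_s-\lambda_r$. For $j\in\{u,u'\}$, let $z_\ell(j)$ be the tour of $\ell$ whose only detour passes through $j$ and $w(g,u,u',\{s,r\})$. Define $z_{\ell'}(j)$ likewise. The edges entering the link cancel in

$$D_{\ell\ell'}(u)-D_{\ell\ell'}(u')=\big(z_\ell(u)-z_\ell(u')\big)+\big(z_{\ell'}(u')-z_{\ell'}(u)\big). \tag{6}$$

Call a vector of the form (6) a *move*, and write $y\sim y'$ if $y-y'$ is a sum of moves.

By Lemma 4, every site $v$ used by $\mathcal F$ lies on at least three of its segments. Take any three, call their lines $1,2,3$, and use the same symbols for their types. We drop the superscript $v$ for the moment. Since $D_{12}-D_{13}=D_{32}$, one move gives

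$$d_{12}(\alpha)\sim d_{13}(\alpha). \tag{7}$$

Next, let $\alpha,\beta,\alpha-\beta\in X$ and put $u=v[\alpha e_1+\beta e_2]$. One move each gives

$$D_{13}(v[\alpha e_1])\sim D_{13}(u),\qquad D_{23}(v[\beta e_2])\sim D_{23}(u),\qquad D_{12}(u)\sim D_{12}(v[(\alpha-\beta)e_1]).$$

Since $D_{13}-D_{23}=D_{12}$, three moves give

$$d_{13}(\alpha)-d_{23}(\beta)\sim d_{12}(\alpha-\beta). \tag{8}$$

As $d_{12}(0)=0$, the case $\alpha=\beta$ is

$$d_{13}(\beta)\sim d_{23}(\beta). \tag{9}$$

Taking $\alpha=2\beta$ in (8), and using (7) and (9), we obtain $d_{13}(2\beta)\sim2d_{13}(\beta)$ for $\beta=2^{-1},\dots,2^{-m}$. A vector $\pi$ as in (b) is orthogonal to every move. Hence $\pi^Td_{13}(1)=2^m\,\pi^Td_{13}(2^{-m})$, which proves (b).

For (a), note that (7) changes the second index of a twist in one move, and (9) changes the first in three moves. So any two twists at $v$ are at most five moves apart: if their first indices differ, change the second index to a third line, then change the first index, then change the second again.

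Now let $(v,v')$ be a step used by $\mathcal F$, and let $1,2,3$ be the lines of three segments that contain it. Choose $\theta$ so that $\lambda_1-\lambda_2$ has the same value at $u=v[\theta e_2]$ as at $v'[0]$. Then $\theta$ is an integer, and $|\theta|\le2M$ by (2), so this junction exists. Put $u'=v[e_1+\theta e_2]$. We have

$$d^v_{13}(1)\ \sim\ D_{13}(u')-D_{13}(u)\ \sim\ D_{12}(u')-D_{12}(u)\ \sim\ d^{v'}_{12}(1).$$

The first relation uses two moves at $v$. The second uses the single move $D_{23}(u')-D_{23}(u)$. The third uses two moves at the step.

By Lemma 4, any two sites used by $\mathcal F$ are joined by a simple path of such steps. Passing from one twist to another thus takes at most ten moves per site. Each move is a sum of two vectors $z-z'$, and (a) follows from the choice of $N$. □

### 3.5 Proof of the lower bound

Put $\varepsilon_k=1/\big(N(4N)^k\big)$. Since $L=576m^2\,3^t\le576m^3$, both $N$ and the size of $H$ are bounded by a fixed polynomial in $m$. Each $1/\varepsilon_k$ with $k\le t$ is therefore a power of two with exponent $O(t^2)$. As $m=7^t$, for all sufficiently large $t$ we have

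$$2^m\varepsilon_k\in\mathbb Z\ \ (0\le k\le t)\qquad\text{and}\qquad m^3L^3>2^{t+1}\cdot64L^4. \tag{10}$$

The second condition is just $7^t>128\cdot576\cdot6^t$. We assume (10) from now on. Write $P=P(H)$, and let $\bar x(\mathcal F)$ be the average of the tours in $Z(\mathcal F)$.

**Proposition 1** *Let $0\le k\le t$, let $\mathcal F$ be a minimal $k$-family, and let $d$ be a twist of $\mathcal F$. Then $\bar x(\mathcal F)+\varepsilon_kd\in P^k$.*

PROOF. We use induction on $k$. For $k=0$, only non-negativity needs checking. It holds because $\bar x(\mathcal F)$ is at least $1/N=\varepsilon_0$ on the four edges of $d$.

Suppose that the claim holds for some $k<t$. Let $\mathcal F$ be a minimal $(k+1)$-family with a twist $d$, and fix a strip $\Sigma=\{x:\pi_0<\pi^Tx<\pi_0+1\}$. We first find a point

$$y=x+\varepsilon d'\in P^k\setminus\Sigma, \tag{11}$$

where $x\in\mathrm{conv}\,Z(\mathcal F)$, $d'$ is a twist of $\mathcal F$, and $\varepsilon\in\{\varepsilon_k,\varepsilon_k/2\}$. Note that the tours and twists of a family of subsegments of $\mathcal F$ are also tours and twists of $\mathcal F$.

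*Case 1: $\pi^Tz\in\{\pi_0,\pi_0+1\}$ for all $z\in Z(\mathcal F)$.* Take $\mathcal F'$ from Lemma 5. By Lemma 4, it has a twist $d'$. The point $y=\bar x(\mathcal F')+\varepsilon_kd'$ lies in $P^k$ by induction. By Lemma 6(b) and (10), $\pi^Ty$ is an integer, so $y\notin\Sigma$.

*Case 2: some $z\in Z(\mathcal F)$ has $\pi^Tz\le\pi_0-1$ or $\pi^Tz\ge\pi_0+2$.* Apply Lemma 5 to the zero vector to obtain some $\mathcal F'$, and let $d'$ be one of its twists. By induction, $y_0=\bar x(\mathcal F')+\varepsilon_kd'$ lies in $P^k$. If $y_0\notin\Sigma$, take $y=y_0$. Otherwise, $y=(y_0+z)/2$ lies in $P^k\setminus\Sigma$.

Given (11), put $\gamma=\varepsilon_{k+1}/\varepsilon\le1/(2N)$. Then

$$\bar x(\mathcal F)+\varepsilon_{k+1}d=\gamma y+\Big[\bar x(\mathcal F)-\gamma x+\varepsilon_{k+1}(d-d')\Big].$$

By Lemma 6(a), the bracket is a linear combination of the tours in $Z(\mathcal F)$. Its coefficients sum to $1-\gamma$, and each is at least

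$$\frac1N-\gamma-N\varepsilon_{k+1}\ \ge\ \frac1N-\frac1{2N}-\frac1{4N}\ >\ 0.$$

Tours are integer points of $P$, so they lie in $P^k\setminus\Sigma$. Hence $\bar x(\mathcal F)+\varepsilon_{k+1}d\in\mathrm{conv}(P^k\setminus\Sigma)$. This point does not depend on $\Sigma$, and so it lies in $P^{k+1}$. □

PROOF OF THEOREM 2. By (10), the set of all lines, viewed as segments of length $L$, is a $t$-family. Let $\mathcal F$ be a minimal $t$-family inside it, and let $d$ be a twist of $\mathcal F$. By Proposition 1, the point $\bar x(\mathcal F)+\varepsilon_td$ lies in $P^t$. By (5), its weight is $\varepsilon_t>0$. By Lemma 3, it is not a convex combination of tours. Since $H$ has size $m^{O(1)}=2^{O(t)}$, Lemma 2 gives the required graph. □

### 3.6 An example

Theorem 2 disproves the conjecture of [9], but its graphs are very large. The conjecture already fails for a small knit made of two antiwebs.

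**Example 1:** On a circle of length 21, let $V_1$ consist of the 21 arcs $(i,i+6)$ and $V_2$ of the 21 arcs $(i,i+4)$, where $i$ is an integer. A stable set with $y$ long arcs and $z$ arcs of length 4 satisfies $6y+4z\le21$. It follows that

$$2x(V_1)+x(V_2)\le6 \tag{12}$$

is valid. Equality holds for three long arcs starting at $i$ or $i+1$, at $i+7$ and at $i+13$. It also holds for arcs of length 4 starting at $i$ or $i+1$ and at $i+5$, together with long arcs starting at $i+9$ and $i+15$. Any equation satisfied by all these sets has constant coefficients on $V_1$ and on $V_2$, in the ratio $2:1$. So (12) defines a facet. Scaled to have right-hand side 1, its coefficients are $1/3$ and $1/6$.

Now take any SCF inequality (1), and put $h=\lfloor p/q\rfloor\ge2$. A clique contains at most six members of $V_1$ and at most four of $V_2$. So some $u\in V_1$ has $\mu_u/q\le2(h+\phi)/7$, and some $v\in V_2$ has $\mu_v/q\le4(h+\phi)/21$. The function $f$ is non-decreasing and satisfies $f(\alpha)\le\alpha$. Divide (1) by $h$ and consider four cases.

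- If $h\ge7$, the coefficient of $u$ is at most $2(h+1)/(7h)\le16/49$.
- If $h\in\{2,4,5,6\}$, let $j=2h\bmod7$, so that $j\le5$. Then $(j-5\phi)/(7-7\phi)\le j/7$, and the coefficient of $u$ is at most $2/7$.
- If $h=3$ and $\phi\le3/8$, the coefficient of $u$ is at most $9/28$.
- If $h=3$ and $\phi\ge3/8$, then $(12-17\phi)/(21-21\phi)\le3/7$, and the coefficient of $v$ is at most $1/7$.

In every case, some coefficient is bounded away from its value in the scaled form of (12). So this facet is neither an SCF inequality nor a limit of SCF inequalities. The clique, SCF and non-negativity inequalities therefore do not describe $\mathrm{STAB}(G)$. □

## 4 Open Questions

The constant in Theorem 2 is far from the one in Theorem 1. It would be interesting to determine the leading constant in Corollary 1, and to find a smallest circular-arc knit with $\rho(G)=2$.

Our construction uses arcs of many different lengths, whereas Example 1 uses only two. Is the split rank bounded for circular-arc graphs with two arc lengths?

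Finally, Theorem 1 does not cover knits that are not circular-arc graphs. The definition in [9] allows, for instance, two cycles joined by an arbitrary perfect matching. For general knits, our results leave the worst-case split rank between $\Omega(\log n)$ and $n$.
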